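# How Fast is Fully Parameter-Free Stochastic Optimization?

Claude

*Autonomous unpublished manuscript*

## Abstract

Attia and Koren (2024) proved that fully parameter-free stochastic convex optimization is impossible from gradients alone. They also gave two conditions that restore it for Lipschitz objectives: a sufficiently suboptimal initialization, and function values with mild noise. We determine, up to logarithmic factors, how fast a method can be under each condition. Under the first, the limit is the rate of tuned SGD, for every modulus of continuity of the gradient. One method attains this rate without knowing the modulus or the noise level, and no method can accelerate it, even in one dimension and with unlimited computation. We also characterize this limit instance by instance: each objective has a horizon that no parameter-free method crosses, and our method is accelerated up to that horizon. Under the second condition, the optimal rate for smooth objectives is $\beta D^2/T^{3/2}+\sigma D/\sqrt T$, strictly between SGD and acceleration.

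## 1 Introduction

The best stepsize for stochastic gradient descent (SGD) depends on quantities that are rarely known, such as the distance $D_\star$ to a minimizer, the smoothness $\beta$ and the gradient noise bound $\sigma_\star$. Attia and Koren (2024) call a method *fully parameter-free* if it matches a tuned benchmark, up to poly-logarithmic factors, given only arbitrarily crude ranges for these quantities.

For convex problems they showed that this is impossible in general. A noise event of probability about $1/T$ is likely to be missed by $T$ queries, yet it can move the minimizer a long way. Their paper offers three ways around this obstacle:

1. knowing $\sigma_\star$, or alternatively $D_\star$, up to a factor of $\sqrt T$;
2. observing function values with mild noise (their Theorem 2);
3. assuming that the initial error exceeds the noise term $\sigma_\star D_\star/\sqrt T$ by a logarithmic factor (their Appendix C).

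The third assumption is especially weak. When it fails, the guarantee of tuned SGD is no better than the starting point, up to that factor.

Attia and Koren asked whether parameter-free *acceleration* is possible. Kreisler et al. (2024) showed that it is when $\sigma_\star$ is known up to a factor of $\sqrt T$. Much less is known about the second and third routes, which are the fully parameter-free ones. On smooth problems, the available guarantees contain a term that can be as large as $\beta D_\star^2/\sqrt T$. To our knowledge, no lower bound has excluded the accelerated term $\beta D_\star^2/T^2$.

This paper closes both gaps. The three routes have three different exponents, and neither fully parameter-free route permits full acceleration.

| Side condition | Earlier bound | Optimal bound |
|---|---|---|
| Suboptimal initialization | $\beta D_\star^2/\sqrt T$ | $\beta D_\star^2/T$ (Corollary 3, Theorem 5) |
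| Mild value noise | $\beta D_\star^2/\sqrt T$ | $\beta D_\star^2/T^{3/2}$ (Theorems 6 and 7) |
| $D_\star$ known up to $\sqrt T$ | Lipschitz case only | $\beta D_\star^2/T^2$ (Theorem 1) |
| $\sigma_\star$ known up to $\sqrt T$ | $\beta D_\star^2/T^2$ | $\beta D_\star^2/T^2$ (Kreisler et al., 2024) |

*Table 1: The term that accompanies $\sigma_\star D_\star/\sqrt T$ on smooth convex problems, up to logarithmic factors. Optimality in the last two rows is classical (Nemirovski and Yudin, 1983).*

### 1.1 Summary of contributions

Methods start at the origin. Write $G_1=\|\nabla f(0)\|$, and let $\omega$ be the modulus of continuity of $\nabla f$. The rate of tuned SGD is
$$\frac{D_\star}{\sqrt T}\Big(\omega\big(D_\star/\sqrt T\big)+\sigma_\star\Big),$$
which covers Lipschitz, Hölder smooth and smooth objectives at once.

**Suboptimal initialization: tuned SGD is the limit.** Suppose the initial error exceeds $s\sigma_\star D_\star/\sqrt T$. For every modulus and every $\kappa\ge1$, we give two one-dimensional problems such that any randomized method has error
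$$\Omega\Big(\frac{D_\star}{s\sqrt T}\,\omega\Big(\frac{D_\star}{\kappa\sqrt T}\Big)\Big)+\kappa\frac{\sigma_\star D_\star}{\sqrt T}$$
on one of them. For poly-logarithmic $s$ and $\kappa$, this is the rate of SGD. We give a method that attains the whole trade-off, down to the accelerated rate.

**A lower bound for each objective.** Define the *horizon* of $f$ as $\sqrt T$ times the distance to the nearest point with gradient norm at most $G_1/\sqrt T$. Up to logarithmic factors, a parameter-free method cannot return a point beyond the horizon, on any objective where SGD has a non-trivial guarantee. This holds even if all observed gradients are exact. Conversely, our method competes with the best point inside the horizon at the tuned accelerated rate.

**Noisy function values: the exponent is $3/2$.** When the value noise is at most $D_\star(G_1+\sigma_\star)$, we attain $\widetilde O(\beta D_\star^2/T^{3/2}+\sigma_\star D_\star/\sqrt T)$ and prove a matching lower bound. The lower bound persists if the initialization is also suboptimal.

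**Diameter tolerance.** Our main subroutine needs no information about the noise, and attains the accelerated rate plus $\widetilde O(\sigma_\star D_{\max}/T)$. This establishes, for smooth problems, the diameter tolerance that Attia and Koren proposed as a direction for future work.

### 1.2 Additional related work

**Limits of parameter-freeness.** The closest lower bounds are Theorem 6 of Attia and Koren (2024) and the results of Khaled and Jin (2024) and Carmon and Hinder (2024). We borrow their device of an unobserved rare event. Their impossibility results rule out matching tuned SGD, so by Corollary 3 they cannot survive the initialization condition. For instance, the noisy problem of Attia and Koren has noise about $2T$ times larger than its gradients. Our problems begin with a steep descent, which makes the tuned guarantee meaningful, and the rare event affects only what follows it.

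**Accelerated parameter-free methods.** The method of Kreisler et al. (2024) takes a bound $\sigma_{\max}$ on the noise and pays $\sigma_{\max}D_\star/T$. The initialization condition supplies $\sigma_{\max}\approx G_1\sqrt T$, which gives the first earlier bound in Table 1. Zhao et al. (2026) combine accelerated runs by grid search, and pay an additional selection error that depends on the value noise. Theorem 7 shows that such a term cannot be removed.

**Other settings.** Diameter tolerance for Lipschitz problems follows from Cutkosky (2019). Lawrence et al. (2025) study sample complexity and estimate $D_\star$ by norm regularization, a tool that also appears in our proofs. Kreisler et al. (2026) avoid the impossibility by returning a clipping parameter along with the weights.

**Borrowed techniques.** Our base optimizer is a variant of the universal accelerated method of Rodomanov et al. (2024). Certifying lower bounds on $D_\star$ from observed gradients follows Carmon and Hinder (2022) and Defazio and Mishchenko (2023). Sidford and Zhang (2023) compare candidates by searching the segment between them. Confidence bounds from extreme batch averages appear in Kuchibhotla et al. (2024).

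## 2 Preliminaries

**Notation.** Norms are Euclidean, $[x]_+=\max\{x,0\}$, and $\operatorname{clip}_I$ is the projection onto an interval $I$. The notation $\widetilde O$ hides factors polynomial in the logarithms of $T$, $1/\delta$ and $D_{\max}/D_{\min}$, and nothing else.

### 2.1 Optimization setup

The objective $f:\mathbb R^d\to\mathbb R$ is convex and differentiable, with minimum-norm minimizer $w^\star$. Let $D_\star=\|w^\star\|>0$ and
$$\operatorname{err}(w)=f(w)-f(w^\star),\qquad \operatorname{gap}(R)=\min_{\|w\|\le R}\operatorname{err}(w).$$
We assume that $\omega(t)=\sup_{\|x-y\|\le t}\|\nabla f(x)-\nabla f(y)\|$ is finite. The objective is $\beta$-smooth if $\omega(t)\le\beta t$. Subdividing a segment gives
$$\omega(t)\le(1+t/\rho)\,\omega(\rho)\qquad\text{for all }t,\rho>0.\tag{1}$$

A query at $w$ returns $\widetilde g(w)$, drawn with fresh randomness. It satisfies $\mathbb E\,\widetilde g(w)=\nabla f(w)$ and $\|\widetilde g(w)-\nabla f(w)\|\le\sigma_\star$ almost surely. An *instance* consists of $f$, the oracle and the bound $\sigma_\star$. In Section 4 a query also returns an unbiased estimate of $f(w)$ with error at most $\sigma_0$.

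### 2.2 Parameter-free algorithmic setup

Our methods receive the budget $T$, a failure probability $\delta\in(0,1)$, and a range $[D_{\min},D_{\max}]$ containing $D_\star$. They receive no bound on $\omega$, $\sigma_\star$ or $\sigma_0$. For $s\ge1$ we consider the conditions
$$\operatorname{err}(0)>s\,\sigma_\star D_\star/\sqrt T,\tag{$\mathrm I_s^+$}$$
$$\sigma_\star\le G_1\sqrt T/s,\tag{$\mathrm I_s$}$$
$$\sigma_0\le D_\star(G_1+\sigma_\star).\tag{V}$$

Condition $(\mathrm I_s^+)$ is the initialization assumption of Attia and Koren, who take $s=4\sqrt{1+3\log_2(1/\delta)}$. It implies $(\mathrm I_s)$ because $\operatorname{err}(0)\le G_1D_\star$.

Condition (V) is their assumption on the value noise, with $G_1$ in place of the Lipschitz constant, which a smooth objective need not have. This makes the condition more restrictive. Our lower bound therefore applies to both versions, while our upper bound uses (V) as stated.

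### 2.3 Tuned benchmarks

Define
$$\mathsf S_T=\frac{D_\star}{\sqrt T}\Big(\omega\Big(\frac{D_\star}{\sqrt T}\Big)+\sigma_\star\Big),\qquad \mathsf A_T(R)=\frac{R}{\sqrt T}\Big(\omega\Big(\frac{R}{T^{3/2}}\Big)+\sigma_\star\Big),\qquad \mathsf A_T=\mathsf A_T(D_\star).$$
The quantities $\mathsf S_T$ and $\mathsf A_T$ are the rates of tuned SGD and tuned accelerated SGD, obtained from the analyses of Lan (2012) and (1). For $\omega(t)=\beta t$, their first terms are $\beta D_\star^2/T$ and $\beta D_\star^2/T^2$.

By (1), changing $R$ or $T$ by a poly-logarithmic factor changes $\mathsf A_T(R)$ by a poly-logarithmic factor. Also,
$$\operatorname{err}(0)\le D_\star\,\omega(D_\star)\le2T^2\mathsf A_T.\tag{2}$$

Finally, the *horizon* at level $s>0$ is
$$H(s)=\sqrt T\,\varrho\Big(\frac{G_1}{s\sqrt T}\Big),\qquad\text{where}\quad\varrho(\gamma)=\min\{\|w\|:\|\nabla f(w)\|\le\gamma\}.$$

## 3 Parameter-Free Optimization from Gradients

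All our algorithms use the parameters
$$\theta=\ln\frac{5T}\delta,\quad N=\lceil13\theta\rceil,\quad J=\lceil\log_2(2T^{3/2})\rceil,\quad K=\Big\lceil\log_2\frac{D_{\max}}{D_{\min}}\Big\rceil+2,\quad n=\Big\lfloor\frac{T}{KN(J+14)}\Big\rfloor,$$
and the radii $R_k=2^kD_{\min}$ for $0\le k<K$.

If $n<2\sqrt T$, the algorithms return the origin. In that case $T=\widetilde O(1)$, and all our upper bounds follow from (2). We therefore assume $n\ge2\sqrt T$, so that $T/n=\widetilde O(1)$.

We use two probabilistic tools. The second gives a one-sided confidence bound without any knowledge of the noise. All lemmas are proved in Appendix A.

**Lemma 1.** *Let $Y_1,\dots,Y_m$ be martingale differences in $\mathbb R^d$ with $\|Y_i\|\le b$.*

*(i) With probability at least $1-2e^{-\theta}$, we have $\|\sum_iY_i\|\le b\sqrt{2m\theta}$.*

*(ii) Suppose the $Y_i$ are scalar and independent. With probability at least $1-e^{-\theta}$, the largest of $N$ independent copies of $\sum_iY_i$ is at least $-b$.*

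Our algorithms make their queries in at most $T$ batches. Conditionally on the past, each batch enters at most two applications of (i) and one of (ii). All these applications succeed with probability at least $1-5Te^{-\theta}=1-\delta$. We call this the *good event*, and work on it in all the upper-bound proofs.

### 3.1 Diameter tolerance

The procedure $\mathsf{Base}(R)$ optimizes over the ball of radius $R$. Let $W_t=t(t+1)/2$, $x_0=z_0=0$ and $L_1=0$. For $t=1,\dots,n$, compute
$$\begin{aligned}
y_t&=(W_{t-1}x_{t-1}+tz_{t-1})/W_t, & g_t&=\widetilde g(y_t),\\
z_t&\in\arg\min_{\|z\|\le R}\big\{t\langle g_t,z\rangle+\tfrac{L_t}2\|z-z_{t-1}\|^2\big\}, & \Delta_t&=z_t-z_{t-1},\\
x_t&=(W_{t-1}x_{t-1}+tz_t)/W_t, & g'_t&=\widetilde g(x_t),\\
e_t&=t\langle g'_t-g_t,\Delta_t\rangle-\tfrac{L_t}2\|\Delta_t\|^2, & L_{t+1}&=L_t+[e_t]_+/(2R^2).
\end{aligned}$$
The procedure returns $x_n$.

Algorithm 1 merges the outputs for growing radii. It moves toward a new candidate only as far as all its measurements indicate descent.

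> **Algorithm 1: Cautious expansion.** Input: a radius $\overline R\ge D_{\min}$.
>
> Set $v=0$. For $k=0,1,\dots$, up to and including the first $k$ with $R_k\ge\min\{\overline R,D_{\max}\}$:
>
> 1. Let $x=\mathsf{Base}(R_k)$. To *test* $t\in[0,1]$, form $N$ averages, each of $n$ fresh samples of $\langle\widetilde g(v+t(x-v)),x-v\rangle$. The test passes if all the averages are negative.
> 2. If the test at $1$ passes, set $a=1$. Otherwise start from $[a,b]=[0,1]$ and bisect $J$ times. The midpoint replaces $a$ if its test passes, and replaces $b$ otherwise.
> 3. Replace $v$ by $v+a(x-v)$.
>
> Return $\overline w=v$.

**Theorem 1.** *Algorithm 1 makes at most $KNn(J+3)\le T$ queries, and with probability at least $1-\delta$,*
$$\operatorname{err}(\overline w)\le\operatorname{gap}(\overline R)+\widetilde O\Big(\mathsf A_T+\frac{\sigma_\star\overline R}{T}\Big).$$

Taking $\overline R=D_{\max}$ gives the tuned accelerated rate whenever $D_{\max}/D_{\min}=O(\sqrt T)$.

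The proof needs two lemmas. Let $E(R)=250\sqrt\theta\,\mathsf A_n(R)$, and note that $E(R)/R$ is non-decreasing. Associate with a run of $\mathsf{Base}(R)$ the affine function
$$\Gamma(u)=\frac1{W_n}\sum_{t=1}^nt\Big(\langle\nabla f(y_t),z_{t-1}-u\rangle+\langle\nabla f(x_t),\Delta_t\rangle\Big).$$
A *replay* of the run queries the same $2n$ points afresh. Substituting the answers for the gradients in this formula gives an affine function $\widehat\Gamma$.

**Lemma 2.** *For all $u\in\mathbb R^d$, we have $f(x_n)-f(u)\le\Gamma(u)$. On the good event, every $u$ with $\|u\|\le R$ satisfies $\Gamma(u)\le E(R)$, and also $|\widehat\Gamma(u)-\Gamma(u)|\le E(R)$ for each replay that is performed.*

**Lemma 3.** *On the good event, round $k$ of Algorithm 1 replaces $v$ by a point $v'$ with*
$$f(v')\le\min\big\{f(v)+2\sigma_\star R_k/n,\ \ f(x)+E(R_k)\big\}.$$

*Proof of Theorem 1.* There are at most $K$ rounds, each using at most $2n+(J+1)Nn$ queries.

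Let $k$ be the first index with $R_k\ge\min\{\overline R,D_\star\}$. This round is executed, $R_k\le2D_\star$, and $\operatorname{gap}(R_k)\le\operatorname{gap}(\overline R)$. By Lemmas 2 and 3, the error after round $k$ is at most $\operatorname{gap}(\overline R)+2E(2D_\star)$.

The radii of all the rounds sum to at most $4\overline R$. By Lemma 3, the later rounds therefore add at most $8\sigma_\star\overline R/n$. ∎

### 3.2 Reaching the horizon

By Theorem 1, we can afford to overestimate $D_\star$ by a factor of $\sqrt T$. Algorithm 2 finds a radius that is certified to be $O(D_\star)$, and then uses this entire allowance. Condition $(\mathrm I_s)$ is needed only for the certificate.

> **Algorithm 2: Expansion to the horizon.** Input: $s,\kappa\ge1$, both equal to $1$ by default.
>
> 1. Form $N$ averages, each of $n$ samples of $\widetilde g(0)$. Let $\widehat G$ be the largest of their norms, and set $\tau=8\widehat G\sqrt T/(sn)$.
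> 2. For $k=0,\dots,K-1$, run $\mathsf{Base}(R_k)$ and $N$ replays. Stop as soon as some replay has $\max_{\|u\|\le R_k/2}\widehat\Gamma(u)\ge-\tau R_k$. Let $\widehat R$ be the last radius tried.
> 3. Return the output of Algorithm 1 with $\overline R=3\kappa\sqrt T\,\widehat R$.

**Theorem 2.** *Algorithm 2 makes at most $KNn(J+8)\le T$ queries. There is a factor $\iota=\widetilde O(1)$ such that under $(\mathrm I_s)$, with probability at least $1-\delta$,*
$$\operatorname{err}(\overline w)\le\operatorname{gap}\big(\kappa H(s/\iota)\big)+\widetilde O\Big(\mathsf A_T+\kappa\frac{\sigma_\star D_\star}{\sqrt T}\Big).$$

The first term vanishes if a minimizer lies within the horizon. Its worst case is the following.

**Corollary 3.** *Under $(\mathrm I_s)$, with probability at least $1-\delta$,*
$$\operatorname{err}(\overline w)=\widetilde O\Big(\mathsf A_T+\frac{D_\star}{s\sqrt T}\,\omega\Big(\frac{D_\star}{\kappa\sqrt T}\Big)+\kappa\frac{\sigma_\star D_\star}{\sqrt T}\Big).$$
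*In particular, the default inputs give error $\widetilde O(\mathsf S_T)$ on every instance satisfying $(\mathrm I_1)$.*

The next lemma describes the radius found in step 2. Set $\iota=96\,(T/n)\big(1+\sqrt{2\theta T/n}\big)$.

**Lemma 4.** *Under $(\mathrm I_s)$ and on the good event, $\widehat R\le4D_\star$. Moreover, either $\operatorname{gap}(\widehat R)\le8E(4D_\star)$ or $H(s/\iota)\le3\sqrt T\,\widehat R$.*

*Proof of Theorem 2.* Steps 1 and 2 use at most $Nn+2nK(N+1)\le5KNn$ queries.

By Lemma 4, $\sigma_\star\overline R/T\le12\kappa\sigma_\star D_\star/\sqrt T$. Since $\operatorname{gap}$ is non-increasing and non-negative, both alternatives of the lemma give
$$\operatorname{gap}(\overline R)\le\operatorname{gap}\big(\kappa H(s/\iota)\big)+8E(4D_\star).$$
The claim follows from Theorem 1. ∎

*Proof of Corollary 3.* Let $\epsilon=\iota/(s\sqrt T)$. If $\epsilon>1/2$, then $T=\widetilde O(1)$, and (2) bounds the gap term in Theorem 2. If $D_\star\le\kappa H(s/\iota)$, that term is zero.

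In the remaining case there is a point $p$ with
$$\|\nabla f(p)\|\le\epsilon G_1,\qquad \|p\|=\frac{H(s/\iota)}{\sqrt T}<\frac{D_\star}{\kappa\sqrt T}.$$
Then $G_1/2\le\|\nabla f(0)-\nabla f(p)\|\le\omega(D_\star/(\kappa\sqrt T))$. By convexity,
$$\operatorname{gap}\big(\kappa H(s/\iota)\big)\le\operatorname{err}(p)\le\epsilon G_1\cdot2D_\star\le\frac{4\iota D_\star}{s\sqrt T}\,\omega\Big(\frac{D_\star}{\kappa\sqrt T}\Big).\qquad∎$$

### 3.3 Information-theoretic limits to acceleration

We first show that the gap term in Theorem 2 is necessary on each instance separately.

**Theorem 4.** *Let $s,\kappa\ge1$. Suppose a randomized method makes at most $T$ gradient queries, and has $\operatorname{err}(\overline w)\le\kappa\mathsf S_T$ with probability at least $1-\delta$ on every instance that satisfies $(\mathrm I_s)$ and $D_\star\in[D_{\min},D_{\max}]$. Run it on any instance with*
$$\mathsf S_T\le\frac{G_1D_\star}{2s},\qquad D_{\min}\le\varrho\Big(\frac{G_1}{4s\sqrt T}\Big),\qquad D_\star\le D_{\max}.$$
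*Then, with probability at least $1-2\delta$,*
$$\|\overline w\|\le52\kappa H(8s),\qquad\text{and hence}\qquad\operatorname{err}(\overline w)\ge\operatorname{gap}\big(52\kappa H(8s)\big).$$

The first hypothesis says that tuned SGD improves on the trivial bound $G_1D_\star$ by a factor of $2s$. The other two hold once the range is wide enough. The gap terms in Theorems 2 and 4 agree up to poly-logarithmic changes in $\kappa$ and $s$.

As an example, take $s=1$, $\sqrt T\ge210\kappa$, a wide enough range, and exact gradients of the $1$-smooth quadratic
$$f(x,y)=\tfrac12(x-1)^2+\tfrac\mu2(y-D)^2,\qquad D=104\kappa\sqrt T,\quad\mu=\frac1{8D\sqrt T}.$$
The point $(1,0)$ shows that $H(8)\le\sqrt T$. The output therefore has norm at most $D/2$, and its error is at least $\mu D^2/8=\Omega(D_\star^2/(\kappa T))$. The conjugate gradient method solves this problem in two steps.

*Proof of Theorem 4.* Let $\gamma=G_1/(8s\sqrt T)$ and $r=\varrho(\gamma)>0$, so that $H(8s)=r\sqrt T$. Choose $p$ with $\|p\|=r$ and $\|\nabla f(p)\|\le\gamma$. The first hypothesis reads
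$$\omega(D_\star/\sqrt T)+\sigma_\star\le4T\gamma.\tag{3}$$

Let $\psi(w)=\sqrt{\|w\|^2+r^2}$. Consider a second instance with objective $F=f+2\gamma\psi$ and oracle
$$\widetilde g(w)+4T\gamma B\,\nabla\psi(w),$$
where $B$ is a fresh Bernoulli variable of mean $1/(2T)$. This oracle is unbiased. Since $\|\nabla\psi\|\le1$, it has noise bound $\sigma_\star+4T\gamma\le G_1\sqrt T/s$. Since $\nabla F(0)=\nabla f(0)$, the second instance satisfies $(\mathrm I_s)$.

By convexity of $f$,
$$F(w)-F(p)\ge-\gamma(\|w\|+r)+2\gamma\|w\|-2\sqrt2\,\gamma r\ge\gamma(\|w\|-4r).\tag{4}$$
So $F$ has a minimizer $w_F$, and $\|w_F\|\le4r$.

We check that $\|w_F\|$ lies in the range. From $F(w_F)\le F(w^\star)$ and $f(w_F)\ge f(w^\star)$ we get $\psi(w_F)\le\psi(w^\star)$, so $\|w_F\|\le D_\star\le D_{\max}$. From $\nabla F(w_F)=0$ we get $\|\nabla f(w_F)\|\le2\gamma$, so $\|w_F\|\ge\varrho(2\gamma)\ge D_{\min}$.

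The modulus of $\nabla F$ is at most $\omega+4\gamma$. By (3), the SGD benchmark of the second instance is at most
$$\frac{4r}{\sqrt T}\,(4T\gamma+4\gamma+4T\gamma)\le48\gamma r\sqrt T.$$
The method's guarantee and (4) now show that, on the second instance,
$$\|\overline w\|\le4r+48\kappa r\sqrt T\le52\kappa H(8s)$$
with probability at least $1-\delta$.

All $T$ Bernoulli variables vanish with probability at least $1/2$. Conditionally on this event, the run is distributed as a run on the original instance. On that instance the norm bound therefore fails with probability at most $2\delta$. ∎

The next result matches Corollary 3. It holds under the original condition $(\mathrm I_s^+)$, and the method may know everything except which of two instances it faces.

**Theorem 5.** *Let $\overline\omega$ be continuous, concave and non-decreasing, with $\overline\omega(0)=0$ and $\overline\omega(t)>0$ for $t>0$. Let $T,s,\kappa\ge1$ and $D>0$. There are two instances on $\mathbb R$ that satisfy $\omega\le\overline\omega$ and $(\mathrm I_s^+)$ and have $D_\star\in[D/(64\kappa\sqrt T),D]$. Their noise bounds differ by a factor of $32\kappa\sqrt T$. Every randomized method with $T$ gradient queries has, on one of them and with probability at least $1/3$,*
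$$\operatorname{err}(\overline w)\ge\frac{D_\star}{2^{14}s\sqrt T}\,\overline\omega\Big(\frac{D_\star}{\kappa\sqrt T}\Big)+\kappa\frac{\sigma_\star D_\star}{\sqrt T}.$$

By concavity, the first term is at least the corresponding term of tuned SGD divided by $2^{14}s\kappa$. For smooth objectives it equals $\beta D_\star^2/(2^{14}s\kappa T)$. Thus, for $s\le T$, the best factor by which one can approximate the accelerated rate is $\widetilde\Theta(\sqrt{T/s})$. This follows by taking $\kappa=\sqrt{T/s}$ here and in Corollary 3.

The oracles in the proof are gradients of i.i.d. convex losses that differ only by a linear term. The proof is unchanged if the method sees all $T$ losses in full. So the term $\beta D_\star^2/T$, which is normally an optimization error, becomes a statistical limit that no amount of computation removes.

*Proof of Theorem 5.* Set
$$r=\frac D{32\kappa\sqrt T},\qquad\epsilon=\frac1{64s\sqrt T},\qquad g=\epsilon\,\overline\omega(r),\qquad q(t)=\overline\omega\big(\operatorname{clip}_{[0,r]}(t)\big).$$
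Define two objectives by their derivatives:
$$f_{\rm far}'(w)=-\tfrac12q(r-w)-\epsilon\,q(D-w),\qquad f_{\rm near}'(w)=f_{\rm far}'(w)+2g.$$
Both derivatives are continuous and non-decreasing. Both have modulus at most $\overline\omega$, because $\overline\omega$ is subadditive. They have three further properties.

- The derivative $f'_{\rm far}$ is negative on $(-\infty,D)$, equals $-g$ on $[r,D-r]$, and vanishes on $[D,\infty)$.
- The derivative $f'_{\rm near}$ is at least $g$ on $[r,\infty)$.
- On $(-\infty,r/2]$, both derivatives are at most $-\frac12\overline\omega(r/2)+g<-\overline\omega(r)/8$.

Hence $D_\star=D$ for the far objective and $D_\star\in[r/2,r]$ for the near one. For both, $\operatorname{err}(0)>r\,\overline\omega(r)/16$.

The far oracle returns $f'_{\rm far}(w)$ exactly, and we assign it the valid noise bound $4gTr/D$. The near oracle returns $f'_{\rm far}(w)+4gTB$, where $B$ is a fresh Bernoulli variable of mean $1/(2T)$. It is unbiased, with noise bound $4gT$. In both instances,
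$$\frac{\sigma_\star D_\star}{\sqrt T}\le4gr\sqrt T=\frac{r\,\overline\omega(r)}{16s}=\frac{gD}{8\kappa}.\tag{5}$$
In particular, both satisfy $(\mathrm I_s^+)$.

An output $\overline w\le D/2$ has error at least $g(D/2-r)\ge gD/4$ on the far instance. An output $\overline w>D/2$ has at least the same error on the near instance. With probability at least $1/2$ all the Bernoulli variables vanish, so
$$\Pr\nolimits_{\rm near}(\overline w>D/2)\ge\tfrac12\Pr\nolimits_{\rm far}(\overline w>D/2).$$
On one of the instances, the error is therefore at least $gD/4$ with probability at least $1/3$.

By (5), half of $gD/4$ covers the term $\kappa\sigma_\star D_\star/\sqrt T$. By concavity, the other half satisfies
$$\frac{gD}8=\frac{D\,\overline\omega(r)}{512s\sqrt T}\ge\frac{D}{2^{14}s\sqrt T}\,\overline\omega\Big(\frac D{\kappa\sqrt T}\Big).$$
Since $D\ge D_\star$, the theorem follows. ∎

## 4 Parameter-Free Optimization with Noisy Function Values

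We now assume that $f$ is $\beta$-smooth and that queries also return noisy values.

### 4.1 Combining gradients and values

Selecting a candidate by its estimated value costs $\sigma_0/\sqrt T$. Under (V), this is affordable when $\sigma_\star>G_1$. When $\sigma_\star\le G_1$, condition $(\mathrm I_{\sqrt T})$ holds and Algorithm 2 applies. The method does not know which case it is in, so it compares the two outputs with a deliberately biased test.

> **Algorithm 3: Biased selection.**
>
> 1. Let $w_A$ be the output of Algorithm 2 with $s=\sqrt T$ and $\kappa=1$.
> 2. Run $\mathsf{Base}(R_k)$ for every $k<K$, and average $n$ noisy values at each output. Let $w_B$ be the output with the smallest average.
> 3. Let $\lambda=1/\sqrt T$. Form $N$ independent estimates of
> $$\mu=(1-\lambda)f(w_B)+\lambda f(0)-f(w_A),$$
> each using $n$ fresh values at each of the three points. Return $w_B$ if all the estimates are negative, and $w_A$ otherwise.

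**Theorem 6.** *Let $f$ be $\beta$-smooth and assume (V). Algorithm 3 makes at most $T$ queries, and with probability at least $1-\delta$,*
$$\operatorname{err}(\overline w)=\widetilde O\Big(\frac{\beta D_\star^2}{T^{3/2}}+\frac{\sigma_\star D_\star}{\sqrt T}\Big).$$

*Proof.* Steps 2 and 3 use $3nK+3nN\le6KNn$ queries, so the total is at most $KNn(J+14)\le T$.

Some radius $R_k$ lies in $[D_\star,2D_\star]$. Lemmas 1(i) and 2 therefore give
$$\operatorname{err}(w_B)\le E(2D_\star)+2\sigma_0\sqrt{2\theta/n}.\tag{6}$$

Each estimate of $\mu$ deviates from $\mu$ by a sum of $3n$ independent centered terms, each bounded by $\sigma_0/n$. By Lemma 1, returning $w_B$ implies $\mu\le\sigma_0/n$, and returning $w_A$ implies $\mu\ge-\sigma_0\sqrt{6\theta/n}$. Note also that
$$\mu=(1-\lambda)\operatorname{err}(w_B)+\lambda\operatorname{err}(0)-\operatorname{err}(w_A),$$
and that $\lambda\le1/2$ because $T\ge n\ge2\sqrt T$.

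Suppose first that $\sigma_\star\le G_1$. By Corollary 3, $w_A$ satisfies the claimed bound. We also have $\sigma_0\le2G_1D_\star$, and smoothness gives $\operatorname{err}(0)\ge G_1^2/(2\beta)$. If $w_B$ is returned, then
$$\tfrac12\operatorname{err}(w_B)\le\operatorname{err}(w_A)+\frac{2G_1D_\star}n-\frac{\lambda G_1^2}{2\beta}\le\operatorname{err}(w_A)+\frac{2\beta D_\star^2}{\lambda n^2}.$$
The last step maximizes over $G_1$, and the last term is $\widetilde O(\beta D_\star^2/T^{3/2})$.

Suppose now that $\sigma_\star>G_1$. Then $\sigma_0\le2\sigma_\star D_\star$, so $w_B$ satisfies the claimed bound by (6). If $w_A$ is returned, then
$$\operatorname{err}(w_A)\le\operatorname{err}(w_B)+\lambda G_1D_\star+\sigma_0\sqrt{6\theta/n}\le\operatorname{err}(w_B)+\widetilde O\big(\sigma_\star D_\star/\sqrt T\big).\qquad∎$$

### 4.2 Information-theoretic limits with function values

The exponent $3/2$ is optimal, even if the initialization condition holds with $s=\sqrt T$.

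**Theorem 7.** *Let $\beta,D>0$ and $T,\kappa\ge1$. There are two $\beta$-smooth instances on $\mathbb R$ that satisfy (V) and $(\mathrm I^+_{\sqrt T})$. They share the same $G_1$ and $\sigma_0$, and both are $G_1$-Lipschitz. Their values of $D_\star$ are $D$ and $D/(64\kappa\sqrt T)$, and their gradient noise bounds differ by a factor of $64\kappa\sqrt T$. Every randomized method with $T$ value-and-gradient queries has, on one of them and with probability at least $1/4$,*
$$\operatorname{err}(\overline w)\ge\frac{\sigma_0}{64\sqrt T}\ge\frac{\beta D_\star^2}{2^{19}\kappa^2T^{3/2}}+\kappa\frac{\sigma_\star D_\star}{\sqrt T}.$$

For poly-logarithmic $\kappa$ this matches Theorem 6. For $\kappa=T^{1/6}$ the right-hand side is $\Omega(T^{1/6}\mathsf A_T)$. Hence no fully parameter-free method can guarantee error $\widetilde O(\mathsf A_T)+o(\sigma_0/\sqrt T)$.

*Proof.* Set
$$r=\frac D{64\kappa\sqrt T},\qquad G=\beta r,\qquad\sigma_0=Gr,\qquad g=\frac{\sigma_0}{16D\sqrt T}\le G.$$
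For $z\in\{r,D\}$, define $f_z$ by $f_z(0)=0$ and
$$f_z'(w)=\operatorname{clip}_{[-G,-g]}\big(\beta(w-r)\big)+\operatorname{clip}_{[0,2g]}\big(\beta(w-z)+g\big).$$
The two summands increase on intervals with disjoint interiors, so $f_z$ is convex and $\beta$-smooth. It is $G$-Lipschitz, has $f_z'(0)=-G$, and is minimized only at $z$.

The difference $f_r'-f_D'$ takes values in $[0,2g]$, vanishes on $(-\infty,0]$, and has integral $2g(D-r)$. Consequently,
$$0\le f_r-f_D\le2gD=\frac{\sigma_0}{8\sqrt T}.\tag{7}$$

The value oracle of $f_z$ returns $f_D(w)\pm\sigma_0/2$. The plus sign has probability $\frac12+(f_z(w)-f_D(w))/\sigma_0$. This oracle is unbiased, and by (7) its error is at most $\sigma_0$. Since $\sigma_0\le GD_\star$, condition (V) holds.

The gradient oracle of $f_z$ independently returns
$$f_D'(w)+4TB\big(f_z'(w)-f_D'(w)\big),$$
where $B$ is a fresh Bernoulli variable of mean $1/(4T)$. It is unbiased. Valid noise bounds are $8gT$ for $z=r$ and $8gTr/D$ for $z=D$. In both instances,
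$$\frac{\sigma_\star D_\star}{\sqrt T}=8gr\sqrt T=\frac{\sigma_0}{128\kappa\sqrt T}.\tag{8}$$
Since $f_D(r)\le f_r(r)=-\sigma_0/2$, both instances have $\operatorname{err}(0)\ge\sigma_0/2$. By (8), they satisfy $(\mathrm I^+_{\sqrt T})$.

We next compare the laws of the two transcripts. Setting every $B$ to zero changes the law under $f_r$ by at most $1/4$ in total variation. After this change, only the signs in the value answers distinguish the instances. The relative entropy of a coin with bias $\frac12+\epsilon$ from a fair coin is at most $4\epsilon^2$. By (7) and the chain rule, the relative entropy between the transcripts is at most $1/16$. Pinsker's inequality bounds their distance by $1/4$. The original laws are therefore within $1/2$, and
$$\Pr\nolimits_D(\overline w\le D/2)+\Pr\nolimits_r(\overline w>D/2)\ge\tfrac12.$$

We have $f_D'=-g$ on $[r,D-r]$ and $f_r'=g$ on $[2r,\infty)$. Each of the two events thus forces error at least $g(D/2-2r)\ge gD/4=\sigma_0/(64\sqrt T)$ on the corresponding instance.

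By (8), half of this amount equals $\kappa\sigma_\star D_\star/\sqrt T$. The other half equals
$$\frac{\beta r^2}{128\sqrt T}=\frac{\beta D^2}{2^{19}\kappa^2T^{3/2}}.$$
Since $D\ge D_\star$, the theorem follows. ∎

## A Proofs of Section 3

### A.1 Proof of Lemma 1

Assume $b>0$, since otherwise both claims are trivial. Part (i) is the Hilbert-space inequality of Pinelis (1994, Theorem 3.5):
$$\Pr\Big(\Big\|\sum_iY_i\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2mb^2}\Big).$$

For (ii) we use Theorem 1 of Feige (2006). It states that independent non-negative variables $X_i$ with means at most $1$ satisfy
$$\Pr\Big(\sum_iX_i<\sum_i\mathbb EX_i+1\Big)\ge\frac1{13}.$$
Taking $X_i=1-Y_i/b$ gives $\Pr(\sum_iY_i>-b)\ge1/13$. All $N$ copies fall below $-b$ with probability at most $(12/13)^N\le e^{-\theta}$. ∎

### A.2 Proof of Lemma 2

**The affine bound.** The updates give $W_t(x_t-y_t)=t\Delta_t$ and $W_{t-1}(y_t-x_{t-1})=t(z_{t-1}-y_t)$. By convexity,
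$$\begin{aligned}
W_tf(x_t)-W_{t-1}f(x_{t-1})-tf(u)
&=W_t\big(f(x_t)-f(y_t)\big)+W_{t-1}\big(f(y_t)-f(x_{t-1})\big)+t\big(f(y_t)-f(u)\big)\\
&\le t\langle\nabla f(x_t),\Delta_t\rangle+t\langle\nabla f(y_t),z_{t-1}-u\rangle.
\end{aligned}$$
Summing over $t$ proves $f(x_n)-f(u)\le\Gamma(u)$.

**The observed gradients.** Let $\Gamma_0$ be defined like $\Gamma$, with $g_t$ and $g'_t$ in place of the true gradients. For $\|u\|\le R$, the optimality of $z_t$ gives
$$t\langle g_t,z_t-u\rangle\le\tfrac{L_t}2\big(\|z_{t-1}-u\|^2-\|z_t-u\|^2-\|\Delta_t\|^2\big).$$
Add $t\langle g'_t-g_t,\Delta_t\rangle$ to both sides and sum over $t$. The sequence $L_t$ is non-decreasing and the ball has diameter $2R$, so
$$W_n\Gamma_0(u)\le2R^2L_n+\sum_te_t\le4R^2L_{n+1}.$$

Let $\rho=R/n^{3/2}$ and $M=\omega(\rho)+2\sigma_\star$. Since $\|x_t-y_t\|=2\|\Delta_t\|/(t+1)$, inequality (1) gives
$$e_t\le nM\|\Delta_t\|+\Big(\frac{2M}\rho-\frac{L_t}2\Big)\|\Delta_t\|^2.$$
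Using $\|\Delta_t\|\le2R$, every increment of $L_t$ is at most $nM/R+4M/\rho\le5M/\rho$. Once $L_t\ge8M/\rho$, maximizing over $\|\Delta_t\|$ gives $e_t\le n^2M\rho/8$. Each further increment is then at most $M/(16n\rho)$. Hence $L_{n+1}\le14M/\rho$, and
$$\Gamma_0(u)\le\frac{112MR}{\sqrt n}\le224\,\mathsf A_n(R).$$

**The noise.** Let $\xi_t$ and $\xi'_t$ be the errors of $g_t$ and $g'_t$. Then
$$\Gamma_0(u)-\Gamma(u)=\sum_t\frac t{W_n}\big(\langle\xi_t,z_{t-1}\rangle+\langle\xi'_t,\Delta_t\rangle\big)-\Big\langle\sum_t\frac t{W_n}\xi_t,\;u\Big\rangle.$$
The point $z_{t-1}$ is fixed before $\xi_t$ is drawn, and $\Delta_t$ is fixed before $\xi'_t$ is drawn. The first sum is therefore a martingale with $2n$ increments bounded by $4\sigma_\star R/n$. The vector sum is a martingale with $n$ increments bounded by $2\sigma_\star/n$. Two applications of Lemma 1(i) give
$$\sup_{\|u\|\le R}|\Gamma_0(u)-\Gamma(u)|\le11\sigma_\star R\sqrt{\theta/n}\le11\sqrt\theta\,\mathsf A_n(R).$$
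The same argument applies to each replay. Since $\theta\ge1$, both remaining claims follow. ∎

### A.3 Proof of Lemma 3

Write $R=R_k$. Both $v$ and $x$ lie in the ball of radius $R$. Let $h(t)=f(v+t(x-v))$, which is convex.

Each average in a test at $t$ deviates from $h'(t)$ by a sum of $n$ independent centered terms, each bounded by $2\sigma_\star R/n$. By Lemma 1,
$$h'(t)\le\frac{2\sigma_\star R}n\ \text{ if the test passes},\qquad h'(t)\ge-2\sigma_\star R\sqrt{\frac{2\theta}n}\ \text{ if it fails}.$$

Either $a=0$ or the test at $a$ passed. Hence $h(a)\le h(0)+ah'(a)\le h(0)+2\sigma_\star R/n$, which is the first bound.

The second bound is immediate if $a=1$. Otherwise the test at $b$ failed, and $b-a=2^{-J}\le1/(2n^{3/2})$. By convexity,
$$\begin{aligned}
h(a)-h(1)&\le-(b-a)h'(a)-(1-b)h'(b)\\
&=-(1-a)h'(b)+(b-a)\big(h'(b)-h'(a)\big)\\
&\le2\sigma_\star R\sqrt{\frac{2\theta}n}+\frac R{n^{3/2}}\,\omega\Big(\frac R{n^{3/2}}\Big)\le E(R).\qquad∎
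\end{aligned}$$

### A.4 Proof of Lemma 4

**The threshold.** Apply Lemma 1(ii) in the direction of $\nabla f(0)$, and Lemma 1(i) to each average in step 1. Using $(\mathrm I_s)$, $s\ge1$ and $n\ge2\sqrt T$, we get
$$\frac{G_1}2\le G_1-\frac{\sigma_\star}n\le\widehat G\le G_1+\sigma_\star\sqrt{\frac{2\theta}n}\le G_1\Big(1+\sqrt{\frac{2\theta T}n}\Big).$$
Therefore $\tau>0$, and
$$\tau\ge\frac{4\sigma_\star}n,\qquad12\tau\le\frac{\iota G_1}{s\sqrt T}.\tag{9}$$

**The loop stops in time.** Let $R$ be the first radius $R_k$ that is at least $2D_\star$. It exists and is at most $4D_\star$. Suppose the loop reaches it.

By Lemma 2, $\Gamma(w^\star)\ge0$. Conditionally on the run of $\mathsf{Base}(R)$, each replay error $\widehat\Gamma(w^\star)-\Gamma(w^\star)$ is a sum of independent centered terms bounded by $4\sigma_\star R/n$. By Lemma 1(ii) and (9), some replay has $\widehat\Gamma(w^\star)\ge-\tau R$. Since $\|w^\star\|\le R/2$, the loop stops. Thus $\widehat R\le4D_\star$, and the stopping condition holds at $\widehat R$.

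**What stopping implies.** Consider the run at radius $\widehat R$, and write $\Gamma(u)=c-\langle m,u\rangle$. Lemma 2 and the stopping condition give
$$c+\widehat R\,\|m\|\le E(\widehat R),\qquad c+\tfrac12\widehat R\,\|m\|\ge-\tau\widehat R-E(\widehat R).$$
Set $\gamma=2\tau+4E(\widehat R)/\widehat R$. Subtracting the two inequalities gives $\|m\|\le\gamma$, and the first gives $c\le\gamma\widehat R$. By Lemma 2,
$$f(u)\ge f(x_n)-\gamma\big(\widehat R+\|u\|\big)\qquad\text{for all }u\in\mathbb R^d.\tag{10}$$

Suppose that $E(\widehat R)/\widehat R\ge\tau$. Then $\gamma\le6E(\widehat R)/\widehat R\le6E(4D_\star)/(4D_\star)$. Taking $u=w^\star$ in (10) gives
$$\operatorname{gap}(\widehat R)\le\operatorname{err}(x_n)\le5\gamma D_\star\le8E(4D_\star).$$

Otherwise $\gamma\le6\tau$. Let $p$ minimize the coercive function $f+2\gamma\|\cdot\|$, so that $\|\nabla f(p)\|\le2\gamma\le12\tau$. By the minimality of $p$ and (10),
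$$f(x_n)+2\gamma\widehat R\ge f(p)+2\gamma\|p\|\ge f(x_n)-\gamma\widehat R+\gamma\|p\|.$$
Hence $\|p\|\le3\widehat R$. By (9), $H(s/\iota)\le\sqrt T\,\|p\|\le3\sqrt T\,\widehat R$. ∎
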